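\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\prb}{$r$CUMAPF\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\newcommand{\Q}{\mathcal{Q}}

\title{A Two-Gadget Proof That Makespan-optimal Unlabeled\\ Multi-agent Pathfinding with Proximity Constraints Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{$r$-Connected Unlabeled Multi-agent Pathfinding} (\prb), interchangeable agents move on a graph $G=(V,E)$ and must always remain linked by hops of length at most $r$.
Suzuki and Okumura proved that finding a plan of makespan at most $2$ is \NP-hard on graphs of maximum degree $3$ whenever $2\le r=O(|V|^{1-\varepsilon})$, for any fixed $0<\varepsilon\le1$.
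We give a simpler proof of this theorem.
It starts from ordinary 3-SAT, uses two kinds of gadgets instead of four, and treats all $r\ge2$ at once.
Adding one path to the construction also gives hardness for $2\le r\le D-D^{\delta}$, where $D$ is the diameter of $G$ and $0<\delta<1$ is fixed.
In these statements, $r$ is a constant or an efficiently computable function of $|V|$ or $D$, respectively.
\end{abstract}

\section{Introduction}
\emph{Multi-Agent Pathfinding} (MAPF) asks for collision-free routes that take a team of agents to their targets on a graph $G=(V,E)$.
Such a collection of routes is a \emph{plan}, and the number of time steps it takes is its \emph{makespan}.
If the agents are \emph{unlabeled}, so that any agent may take any target, the makespan can be minimized in polynomial time by network flow~\citep{Yu13}.

Agents with short-range communication must also stay close to each other.
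\textsc{$r$-Connected Unlabeled Multi-agent Pathfinding} (\prb) models this by linking two agents when they are within distance $r$, the \emph{proximity range}, and requiring the links to connect the whole team at every step.
The requirement is vacuous once $r$ reaches the diameter $D(G)$.
For $r=1$, however, makespan $2$ is already \NP-hard~\citep{Fekete23}, and \citet{Suzuki26} recently showed the same for a wide range of $r\ge2$.
Their reduction starts from a restricted form of 3-SAT and combines variable, clause, connection, and occurrence gadgets.
Its analysis determines the moves in the last three kinds of gadgets one after another, with a separate argument for $r=2$.
This raises the question: \emph{how much of that structure does the hardness need?}

\subsection*{Our Contribution}
We show that variable and clause gadgets suffice for the full theorem.

\begin{theorem}[\citealp{Suzuki26}]\label{thm:main}
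Fix $0<\varepsilon\le1$, and let the proximity range satisfy $2\le r=O(|V|^{1-\varepsilon})$.
Deciding whether an instance of \prb has a valid plan of makespan at most $2$, and hence finding such a plan, is \NP-hard on graphs of maximum degree $3$.
\end{theorem}

Here $r$ may be any constant, or any function $f(|V|)$ that is \emph{efficiently computable}, meaning computable in time polynomial in its argument.
This convention only serves to let a reduction write down $r$.

We join each clause to its literals by paths of length $r$.
The main idea is to put the start and the target of the clause's agent \emph{on two of these paths}, each one step from the clause vertex.
From there, the range $r$ extends one step beyond a literal, to the vertex where the agent of that variable rests.
The initial and target configurations are therefore connected without any further gadget.
In between, the agent crosses the clause vertex, from which it can reach its own literals and nothing beyond them.
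The only outside result that we use is the \NP-hardness of 3-SAT.

The construction also makes the diameter easy to control.
Corollary~\ref{cor:diam} gives hardness for every efficiently computable function $r$ of the diameter with $2\le r\le D(G)-D(G)^\delta$, for fixed $0<\delta<1$.
This covers the examples $D(G)/\log\log D(G)$ and $D(G)/2$, which \citet{Suzuki26} list as open.

\paragraph{Open problems and future work.}
Our results do not settle ranges very close to the diameter, such as $r=D(G)-1$.
They also say nothing about planar graphs or grids.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:related} discusses earlier work and the ideas we take from it.
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.
The corollaries, which that proof does not need, are in Section~\ref{sec:conseq}.

\section{Preliminaries}\label{sec:prelim}
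\subsection{Notation}
Graphs are finite, simple, undirected, and connected.
The length of a path is its number of edges.
For a vertex $v$, the set $N[v]$ consists of $v$ and its neighbors.
We write $G[X]$ for the subgraph induced by $X\subseteq V$, and $[i,j]$ for $\{i,i+1,\dots,j\}$.

\subsection{Problem Definition}
\paragraph{Proximity constraint.}
Two distinct vertices are adjacent in $G^r$ if their distance in $G$ is at most $r$.
A set $\Q\subseteq V$ is \emph{$r$-connected} when it induces a connected subgraph of $G^r$.

\paragraph{Problem formulation.}
An instance of \prb is a graph $G$ with two sets $S,T\subseteq V$ of equal size.
One agent starts on each vertex of $S$, and in every step each agent waits or moves to a neighbor.
The \emph{configuration} $\Q_t$ is the set of vertices occupied at time $t$.
A plan $(\Q_0,\dots,\Q_{t^*})$ of makespan $t^*$ is \emph{valid} if
\begin{enumerate}
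\item $\Q_0=S$ and $\Q_{t^*}=T$;
\item no two agents share a vertex at any time, or exchange their positions in one step; and
\item every $\Q_t$ is $r$-connected.
\end{enumerate}
In the labeled analogue $r$CMAPF, the input also says which agent must end on which vertex of $T$.

\section{Related Work}\label{sec:related}
Communication constraints have been studied in several models.
When movement and communication are given by separate edge sets, \citet{Tateo18} prove \textsf{PSPACE}-completeness.
In a model of that kind, \citet[Proposition~25]{Charrier19} prove \NP-hardness for plans of fixed length by letting each clause node communicate with the nodes of its literals.
We use the same principle, but must realize each link by a path on which agents can also walk.
For ranges measured in $G$ itself, \citet{Fioravantes26} study the parameterized complexity.
\citet{Fekete23} treat $r=1$ on grids, and they encode satisfiability in the connectivity of the middle configuration of a two-step plan, as we do.

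The closest work is that of \citet{Suzuki26}, whose proof of Theorem~\ref{thm:main} is the only earlier one we know.
We keep two of their devices: a variable agent that steps onto one of two literals and returns, and a clause agent that has to travel two edges.
The cycle of implications in Lemma~\ref{lem:sat} is the standard one of \citet{Tovey84}.
What we add is the placement of starts and targets on the clause--literal paths, and a parity condition that makes this placement sound even for $r=2$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We reduce from 3-SAT, the \NP-hard problem of deciding whether a CNF formula with three literals per clause, not necessarily distinct, is satisfiable~\citep{Karp72}.
For variables $x_1,\dots,x_n$, call the literals $x_i$ and $\neg x_i$ \emph{odd} or \emph{even} according to the parity of $i$.

\begin{lemma}\label{lem:sat}
A 3-SAT formula with $k$ clauses can be turned in polynomial time into an equisatisfiable CNF formula $\phi$ with $n=6k$ variables, $m=7k$ clauses, and $15k$ literal occurrences, in which
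\begin{enumerate}
\item[(i)] each clause has two or three literals, and each literal occurs once or twice; and
\item[(ii)] each clause contains an odd literal and an even literal.
\end{enumerate}
\end{lemma}
\begin{proof}
For each variable $y$ with $d$ occurrences, take copies $y_1,\dots,y_{2d}$.
Force them to be equal by adding the clauses $\neg y_a\lor y_{a+1}$ for $a\in[1,2d]$, where $y_{2d+1}=y_1$.
Keeping its sign, replace the $a$-th occurrence of $y$ by $y_{2a-1}$ if it comes first in its clause, and by $y_{2a}$ otherwise.
Each literal now occurs once in the added clauses and at most once in the others, which gives~(i).
Number all copies $x_1,\dots,x_n$, block by block.
The blocks have even length, so every index keeps its parity, which gives~(ii).
The counts follow because the numbers $d$ sum to $3k$.
\end{proof}

\subsection{Construction}
Let $\phi$ be as in Lemma~\ref{lem:sat}, with clauses $c_1,\dots,c_m$, and let $r\ge2$ and $p\ge n$ be integers.
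Each literal and each clause will be a vertex of $G$; see Figure~\ref{fig:construction}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\small,
  vtx/.style={circle,draw,fill=white,inner sep=0pt,minimum size=6pt},
  occ/.style={vtx,fill=black}]
  \draw (3,0)--(13.2,0);
  \node at (13.6,0) {$\cdots$};
  \foreach \i in {1,2,3,4}{
    \node[occ] (b\i) at (3*\i,0) {};
    \node[occ] (u\i) at (3*\i,0.8) {};
    \node[vtx] (p\i) at (3*\i-0.5,1.6) {};
    \node[vtx] (n\i) at (3*\i+0.5,1.6) {};
    \draw (b\i)--(u\i) (u\i)--(p\i) (u\i)--(n\i);
    \draw[blue,thick] (b\i) circle[radius=5.5pt];
    \draw[blue,thick] (u\i) circle[radius=5.5pt];
    \node at (3*\i,-0.45) {$b_{\i}$};
    \node at (3*\i+0.5,0.75) {$u_{\i}$};
    \node at (3*\i-0.85,1.45) {$x_{\i}$};
    \node at (3*\i+1,1.45) {$\neg x_{\i}$};
  }
  \node[vtx] (c) at (6.5,3.8) {};
  \node[occ] (s) at (5.4,3.2) {};
  \node[vtx] (w) at (6.5,3.0) {};
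  \node[vtx] (t) at (7.6,3.2) {};
  \draw (c)--(s) (c)--(w) (c)--(t);
  \draw[dashed] (s)--(p1) (w)--(n2) (t)--(p4);
  \draw[blue,thick] (t) circle[radius=5.5pt];
  \node at (6.5,4.15) {$c_j$};
  \node at (5.15,3.5) {$s_j$};
  \node at (7.95,3.55) {$t_j$};
\end{tikzpicture}
\caption{Four variable gadgets and the gadget of a clause $c_j=x_1\lor\neg x_2\lor x_4$. Vertices of $S$ are black and vertices of $T$ are ringed. Each dashed line stands for $r-1$ edges.}
\label{fig:construction}
\end{figure}

\paragraph{Variable gadget.}
Take one path $b_1b_2\cdots b_p$, the \emph{spine}.
For each $i\in[1,n]$, add a vertex $u_i$ adjacent to $b_i$ and to two new vertices $x_i$ and $\neg x_i$.
Put $B=\{b_1,\dots,b_p,u_1,\dots,u_n\}$.

\paragraph{Clause gadget.}
For each $j\in[1,m]$, add a vertex $c_j$ and join it to each of its literals by a new path of length $r$, called a \emph{leg}.
Using~(ii), let $s_j$ be the neighbor of $c_j$ on a leg to an odd literal, and let $t_j$ be its neighbor on a leg to an even literal.
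Since $r\ge2$, both are inner vertices of their legs.

\medskip
The initial and target configurations are
\[
S=B\cup\{s_1,\dots,s_m\},\qquad T=B\cup\{t_1,\dots,t_m\}.
\]
By~(i), $G$ has maximum degree $3$.
The sets $S$ and $T$ are $r$-connected, because $G[B]$ is connected and every $s_j$ and $t_j$ is within distance $r$ of some $u_i$.
It remains to choose the parameters.

\begin{claim}\label{cl:size}
Let $f$ be an efficiently computable integer function with $2\le f(N)=O(N^{1-\varepsilon})$.
We can choose $r$ and $p$, and build the instance, in time polynomial in $k$ so that $r=f(|V|)$.
\end{claim}
\begin{proof}
We have $|V|=p+3n+m+15k(r-1)$, which for $p=n$ equals $(15r+16)k\le23rk$.
Fix an integer $K$ with $f(N)\le KN^{1-\varepsilon}$ for all $N$, and take $N=(23Kk)^{\lceil1/\varepsilon\rceil}$ and $r=f(N)$.
Then $23rk\le23Kk\,N^{1-\varepsilon}\le N$, so some $p\ge n$ gives $|V|=N$, which is polynomial in $k$.
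\end{proof}

\subsection{Correctness}\label{sec:correct}
We prove, for all $r\ge2$ and $p\ge n$, that a valid plan of makespan at most $2$ exists if and only if $\phi$ is satisfiable.

\paragraph{If direction.}
Take a satisfying assignment, and let $\ell_i\in\{x_i,\neg x_i\}$ be the literal that it makes true.
The agents on the spine wait, and the others follow the routes
\[
u_i\to\ell_i\to u_i\qquad\text{and}\qquad s_j\to c_j\to t_j .
\]
Different agents use disjoint sets of vertices, so nothing collides.
At time $1$ the whole spine is occupied, each $\ell_i$ is at distance $2\le r$ from $b_i$, and each $c_j$ is within distance $r$ of a true literal.
Hence $\Q_1$ is $r$-connected and the plan is valid.

\paragraph{Only if direction.}
Let $(S,\Q_1,T)$ be a valid plan; a shorter plan can be extended by waiting.

\begin{proposition}\label{prop:var}
For every $i\in[1,n]$, at most one of $x_i$ and $\neg x_i$ lies in $\Q_1$.
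\end{proposition}
\begin{proof}
Otherwise two agents start and end in $M=N[x_i]\cup N[\neg x_i]$.
Besides $x_i$, $\neg x_i$, and $u_i$, this set contains only inner vertices of legs to $x_i$ or $\neg x_i$.
Thus $M\cap S=\{u_i\}$ if $i$ is even, and $M\cap T=\{u_i\}$ if $i$ is odd.
Either is a contradiction.
\end{proof}

\begin{proposition}\label{prop:clause}
For every $j\in[1,m]$, some literal of $c_j$ lies in $\Q_1$.
\end{proposition}
\begin{proof}
Let $W_j$ consist of $c_j$ and the inner vertices of its legs.
Every edge leaving $W_j$ ends at a literal of $c_j$.
Suppose that none of these literals lies in $\Q_1$.
They do not lie in $S$ or $T$ either, so no agent ever enters or leaves $W_j$.
Hence $W_j$ holds a single agent throughout.
This agent goes from $s_j$ to $t_j$ inside the tree $G[W_j]$, so it is on $c_j$ at time $1$.
But every vertex within distance $r$ of $c_j$ is in $W_j$ or is a literal of $c_j$.
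So no other agent is within range of it, and $\Q_1$ is not $r$-connected, a contradiction.
\end{proof}

Set $x_i$ to true exactly when $x_i\in\Q_1$.
By Proposition~\ref{prop:var}, every literal in $\Q_1$ is then true, and by Proposition~\ref{prop:clause}, every clause is satisfied.
With Lemma~\ref{lem:sat} and Claim~\ref{cl:size}, this proves Theorem~\ref{thm:main}.\qed

\subsection{Algorithmic consequences}\label{sec:conseq}
The first two corollaries are due to \citet{Suzuki26}, and they follow from our reduction as well.
The third extends their range $r=O(D(G)/\log D(G))$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, and unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm finds a plan for \prb whose makespan is within a factor $\rho<3/2$ of the optimum.
\end{corollary}
\begin{proof}
Such an algorithm would return a valid plan of makespan at most $2$ exactly when $\phi$ is satisfiable.
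\end{proof}

\begin{corollary}
Theorem~\ref{thm:main} also holds for $r$CMAPF.
\end{corollary}
\begin{proof}
Give the agent on $s_j$ the target $t_j$, and give each agent in $B$ its own start as target.
The plan of the if direction respects these targets, and every valid labeled plan is a valid unlabeled plan.
\end{proof}

\begin{corollary}\label{cor:diam}
Fix $0<\delta<1$, and let $g$ be an efficiently computable integer function with $2\le g(D)\le D-D^\delta$ for all large $D$.
Deciding whether an instance of \prb with $r=g(D(G))$ has a valid plan of makespan at most $2$ is \NP-hard on graphs of maximum degree $3$.
\end{corollary}
\begin{proof}
By repeating clauses, we may assume that $k$ is large.
Put $D=(21k)^{\lceil1/\delta\rceil}$ and $r=g(D)$, so that $r+21k\le D$, and build the instance with $p=n$.

We first make the diameter at most $D$.
If $r=2$, every vertex is within distance $4$ of the spine, so already $D(G)\le6k+7\le D$.
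If $r\ge3$, put $h=\lceil r/2\rceil\in[2,r-1]$.
Add an unoccupied path $Z$ with one vertex for each of the $15k$ legs, and join that vertex to the vertex of its leg at distance $h$ from the clause.
The maximum degree is still $3$.
Since every literal ends a leg, every vertex is within distance $h+3$ of $Z$.
Hence $D(G)\le2(h+3)+15k-1\le r+21k\le D$.

Now increase $p$ one at a time.
Each step adds a pendant vertex and raises the diameter by at most one, and after $D$ steps the diameter is at least $D$.
We stop when $D(G)=D$.

For $r=2$, Section~\ref{sec:correct} applies as it stands.
For $r\ge3$, the path $Z$ affects only the proof of Proposition~\ref{prop:clause}, which we replace as follows.
The only vertex of $T$ within distance $2$ of $s_j$ is $t_j$, and their only common neighbor is $c_j$.
So at time $1$ the clause agents are on $c_1,\dots,c_m$, and all other agents are in the set $B'$ consisting of $B$ and the literals.
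The sets $W_j$ are disjoint and pairwise non-adjacent, and every vertex outside $W_j$ is more than $r/2$ away from $c_j$.
Distinct clause vertices are therefore more than $r$ apart.
A path from $c_j$ to $B'$ that visits $Z$ has length at least $(h+1)+(r-h+1)>r$.
One that avoids $Z$ has length at most $r$ only if it ends at a literal of $c_j$.
As $\Q_1$ is $r$-connected, it contains such a literal.
\end{proof}

\end{document}
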